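# How Many Receipts Give Away the Menu? Recovering Random Whole-Cent Prices from the Totals of Independent Purchases

Claude

*Autonomous unpublished manuscript*

A retailer sells $N$ products, and an observer sees only transaction totals. Fleder and Shah showed how to recover the prices if every product is sometimes bought alone and all baskets have distinct totals. They asked when such data is truly anonymous. Distinct totals are impossible for a large menu priced in whole cents within a polynomial range. We study this regime, with independent purchases and prices uniform on $\{1,\dots,B\}$, where $B\approx N^\beta$ and $\beta>2$.

Suppose that the quantities bought are Poisson, and that their unknown rates lie on a known grid of polynomial range and resolution. We give an algorithm that recovers all prices and rates exactly from $\exp(O(\sqrt N\log^2N))$ totals. It needs no single-item purchase, and it tolerates Gaussian noise of any fixed polynomial size.

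The exponent is optimal up to a factor $\log N$. With equal rates, no noise and mean basket size $k\le N$, the number of totals required is $e^{(1+o(1))k}$ for $\log N\ll k\ll\sqrt N\log N$. This is the cost of waiting for single-item purchases. For $k\ge\sqrt N\log N$, its logarithm lies between constant multiples of $\sqrt N\log N$ and $\sqrt N\log^2N$. Without the grid there is no such saturation: for unknown real rates, the minimax cost is $e^{(1+o(1))k}$ whenever $\log N\ll k\le N$.

**Keywords:** Blind Linear Inverse Problems; Transactions Data; Anonymization; Sample Complexity; Power Sums

## 1 INTRODUCTION

Card records show what a customer paid and omit the items. Fleder and Shah [9] demonstrated that this omission may protect a retailer very little. From totals alone, they extracted price lists, product launches and signs of an unannounced product. They closed by asking for the limits of this kind of inference.

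Their theorem makes two assumptions. The *signature condition* says that every product is bought alone at least once. The *separation condition* says that all $2^N$ subset sums of the prices differ by more than the noise. Separation fails on any sizable menu. Twenty products costing at most twenty dollars each have over a million subsets, but only 40,001 possible sums. Signatures are also scarce when baskets are large. If customers buy a Poisson number of items with mean $k$, a single-item receipt has probability $ke^{-k}$.

Must the observer wait for those rare receipts? In the model below, the answer changes near $k=\sqrt N$. Below that point, waiting is optimal to first order in the exponent. Well above it, the arithmetic of whole cents provides a much faster route, and larger baskets give almost no further protection.

| Result | Prices | Needs single-item purchases | Totals |
|---|---|---|---|
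| Greedy inference [9] | Separated subset sums | Yes | Enough to see every product alone |
| Hidden subset sum [7, 15] | Random, more than $N$ bits each | No | $\mathrm{poly}(N)$ |
| Exact moments with Newton's identities | Whole cents | No | $\exp(\tilde O(N))$ |
| This work, large baskets | Random, whole cents | No | $\exp(\tilde\Theta(\sqrt N))$ |

Table 1. Comparison with earlier approaches. The last two rows refer to independent purchases at equal, known rates.

### 1.1 Problem Statement

We observe $M$ totals
$$y=Ap+\eta .\tag{1}$$
The *menu* $p$ is uniform on $[B]^N$, where $[B]=\{1,\dots,B\}$, $B=2\lfloor N^\beta/2\rfloor+1$, and $\beta>2$ is fixed. The restriction $\beta>2$ makes the prices distinct with probability $1-o(1)$. A statement holds for *almost all menus* if the fraction of exceptions tends to zero as $N\to\infty$.

Given $p$, the entries of $A$ are independent. We consider two models.

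- *Poisson baskets.* The entries in column $i$ are Poisson with rate $\lambda_i\ge0$. The mean basket size is $k=\sum_i\lambda_i$. *Equal rates* means $\lambda_i=k/N$.
- *Binary baskets.* All entries are Bernoulli$(\theta)$.

Empty baskets are recorded like any others. The noise entries are i.i.d. and independent of $A$ and $p$.

The goal is to recover the prices and their sales rates. Rates may vanish, so $N$ need only be an upper bound on the number of products. We do not seek individual baskets, since a total with $O(\log N)$ bits cannot identify a large random basket even when $p$ is known. Logarithms are natural, and $N$ is assumed large throughout.

### 1.2 Contributions

*Exact recovery without signatures or separation.* For almost all menus, $\exp(O(\sqrt N\log^2N))$ totals reveal all prices and rates, provided that the rates lie on a known polynomial grid (Theorem 2). Rates may differ by polynomial factors and may depend on the prices. The noise may be far larger than every price, provided that it has polynomial scale and its cumulants of order three and above are known.

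*A nearly matching limit.* For each $\varepsilon>0$ there is a $c>0$ such that no estimator finds an $\varepsilon$ fraction of the prices from $\exp(c\sqrt N\log N)$ totals of large equal-rate baskets (Theorem 3). The same holds for small baskets after adding Gaussian noise of standard deviation $B$. For equal rates and no noise, polynomially many totals suffice if and only if $k=O(\log N)$ (Corollary 5).

*The role of arithmetic.* For real rates, the minimax sample size is $e^{(1+o(1))k}$ whenever $\log N\ll k\le N$ (Theorem 4). The saving in Theorem 2 comes from a fact about integers: almost every menu is determined by its first $O(\sqrt N\log N)$ power sums (Corollary 6).

### 1.3 Related Work

Besides [9], blind separation over finite alphabets [1] also relies on distinguishing the possible sums. Algorithms for the hidden subset sum problem [7, 15] avoid signatures, but use numbers with more than $N$ bits. Our prices have $O(\log N)$ bits.

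With Poisson baskets, the task is an instance of *decompounding*. The estimator in Theorem 4(a) is the plug-in estimator of Buchmann and Grübel [5]. We bound its dependence on $k$ and prove a matching lower bound.

Recovering numbers through their power sums is classical, and [13] applies it to complete lists of subset sums. Newton's identities use $N$ power sums. For subsets of $[B]$, Scott [17] showed that $O(\sqrt{B\log B})$ suffice, and Borwein, Erdélyi and Kós [3] obtained $O(\sqrt B)$. Krishnamurthy et al. [12] combined bounds of this type with rounded empirical moments to learn mixtures on a grid. For $B>N^2$, none of these bounds improves on $N$.

We borrow the rounding of moments from that approach, the passage to residues modulo primes from Scott, and modulus amplification from circuit complexity (see [2]). Residue histograms also appear in sparse Fourier algorithms [11]. The new step is to decode a random menu using primes of size only about $\sqrt N$, for any polynomial $B$. We fold the price range at its midpoint, which turns arbitrary positive rates into coefficients with random signs. The certificate method of Fuchs [10], Tropp [18], and Candès and Plan [6] then applies.

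Our lower bound groups menus by their moments. Related counting arguments appear in the Prouhet–Tarry–Escott problem [4], in covers for sums of indicators [8], and in lower bounds for Gaussian mixtures [16].

## 2 ALGORITHM: INFERRING PRICES AND SALES RATES

### 2.1 Description

For Poisson baskets, suppose that $\lambda_i=\tau w_i$, where the unit $\tau$ is known and the $w_i$ are unknown nonnegative integers. For binary baskets, put $w_i=1$. Cumulants add over independent summands, so the $j$th cumulant of a total is
$$\kappa_j=\kappa_j(\eta)+\gamma_jS_j,\qquad S_j=\sum_iw_ip_i^j.\tag{2}$$
Here $\gamma_j=\tau$ for Poisson baskets, and $\gamma_j$ is the $j$th cumulant of Bernoulli$(\theta)$ for binary baskets.

The algorithm has three steps.

- *Round.* Each $S_j$ is an integer, so an accurate estimate of $\kappa_j$ gives it exactly.
- *Count residues.* Define
$$W(x)=x^3\sum_{i:\,p_i=x}w_i,\qquad H_\ell(a)=\sum_{x\equiv a\ (\mathrm{mod}\ \ell)}W(x).$$
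The $j$th moment of $W$ is $S_{j+3}$. The factor $x^3$ lets us ignore the mean and variance of the noise. For a prime $\ell$, Fermat's little theorem converts these moments into the histogram $H_\ell$.
- *Solve a linear program.* Find a nonnegative vector with the computed histograms.

**Algorithm 1.** Estimating the prices and rates.

*Input:* $y$, $B$, the numbers $\gamma_j$ and $\kappa_j(\eta)$ for $3\le j\le J$, and parameters $Q,m,J$.

1. Compute the cumulants $\hat\kappa_3,\dots,\hat\kappa_J$ of the empirical distribution of the totals. Let $\hat S_j$ be the integer nearest to $(\hat\kappa_j-\kappa_j(\eta))/\gamma_j$.
2. For every prime $\ell\in(Q,2Q]$ and every $0\le a<\ell$, expand
$$F_{\ell,a}(x)=1-\Big(1-\big(1-(x-a)^{\ell-1}\big)^m\Big)^m=\sum_jf_jx^j .$$
Let $\hat H_\ell(a)\in[0,\ell^m)$ be the remainder of $\sum_jf_j\hat S_{j+3}$ modulo $\ell^m$.
3. Find any $\hat W\in\mathbb R_{\ge0}^{B}$ whose histograms are the $\hat H_\ell$.
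4. Return the pairs $(x,\hat W(x)/x^3)$ with $\hat W(x)>0$.

### 2.2 Parameters $Q,m,J$

Let $\alpha\ge1$ be the constant in Condition 1 below. We take
$$Q=\lceil C_0\sqrt N\log N\rceil,\qquad m=\lceil2(\alpha+3\beta+2)\rceil,\qquad J=2m^2Q+3,$$
where $C_0$ is a large constant depending only on $\beta$. Thus $J=O(\sqrt N\log N)$. Let $\mathcal L$ be the set of primes in $(Q,2Q]$, and let $d=|\mathcal L|$. The prime number theorem gives
$$d\ge\frac{Q}{2\log N},\qquad dQ\ge\tfrac12C_0^2N\log N.\tag{3}$$

### 2.3 Implementation

Step 1 makes one pass over the data and stores $J$ running sums. Step 2 uses integers with $\mathrm{poly}(N)$ bits, and Step 3 is a linear program of polynomial size. The total cost is $O(MJ)+\mathrm{poly}(N)$ arithmetic operations.

## 3 MAIN RESULT

### 3.1 Guarantee

**Condition 1 (Grid Condition).** *For a constant $\alpha\ge1$, one of the following holds.*

- *The baskets are Poisson with $\lambda_i=\tau w_i$, where $\tau\in[N^{-\alpha},1]$ is known and the $w_i\in[0,N^\alpha]$ are integers.*
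- *The baskets are binary, and $\theta\in(0,1/2)$ is a known rational with denominator at most $N^\alpha$.*

*In addition, $\mathbb E\exp(|\eta_1|/N^\alpha)\le2$, and the noise cumulants of order at least three are known.*

For suitable $\alpha$, this covers Gaussian noise whose mean and variance are unknown and polynomially bounded.

**Theorem 2.** *There is a constant $C=C(\alpha,\beta)$ such that the following holds for almost all menus. For every basket law and noise law satisfying Condition 1, if*
$$\log M\ge C\sqrt N\log^2N,$$
*then with probability at least $1-1/N$, Algorithm 1 returns exactly the pairs $(p_i,w_i)$ with $w_i>0$.*

The converse allows the estimator unlimited time and full knowledge of the model.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. There is a constant $c=c(\varepsilon,\beta)>0$ with the following property. Suppose that $\log M\le c\sqrt N\log N$ and that one of these cases holds.*

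*(a) The baskets are Poisson with equal rates, $k\le N$, there is no noise, and $\log M\le(1-\varepsilon)k-(\beta+3)\log N$.*

*(b) The baskets are Poisson with equal rates, $k\le N$, and the noise is Gaussian with standard deviation at least $B$.*

*(c) The baskets are binary with fixed $\theta\in(0,1)$, and there is no noise.*

*Then for any estimator that lists at most $N$ integers, the probability that its list contains $p_i$ for at least $\varepsilon N$ indices $i$ tends to zero. The probability includes the draw of the menu.*

An estimator can add noise itself, so (a) and (c) also hold in the presence of noise.

Next we remove the grid. Define
$$\mathcal R_k=\Big\{\lambda\in[0,2k/N]^N:\sum_i\lambda_i=k\Big\},\qquad \nu(x)=\sum_{i:\,p_i=x}\lambda_i .$$
Call an estimate $\hat\nu$ *accurate* if $\|\hat\nu-\nu\|_\infty\le k/(3N)$.

**Theorem 4.** *Consider noiseless Poisson baskets with $1\le k\le N$, and fix $\varepsilon\in(0,1)$. There is a constant $C=C(\beta)$ such that the following hold for almost all menus.*

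*(a) Suppose $\log M\ge k+14\sqrt k+C\log N$. There is an estimator, not depending on $p$, that is accurate with probability at least $1-1/N$ for every $\lambda\in\mathcal R_k$.*

*(b) Suppose $\log M\le(1-\varepsilon)k-(\beta+3)\log N$. Every estimator, even one that knows $p$, is inaccurate with probability at least $1/2-o(1)$ for some $\lambda\in\mathcal R_k$.*

For noiseless Poisson baskets with known equal rates, let $M^*$ be the least number of totals from which the set of prices can be recovered with probability at least $1/2$.

**Corollary 5.** *For fixed $\varepsilon\in(0,1)$ and $1\le k\le N$,*
$$\min\{(1-\varepsilon)k-O(\log N),\ c\sqrt N\log N\}\le\log M^*\le\min\{k+O(\sqrt k+\log N),\ C\sqrt N\log^2N\}.$$

The lower bound is Theorem 3(a). The two upper bounds follow by thresholding $\hat\nu$ at $k/(2N)$ in Theorem 4(a), and by taking $\tau=k/N$ in Theorem 2.

Product $i$ is bought alone with probability $(k/N)e^{-k}$, so the signature condition takes $\exp(k+O(\log N))$ totals to hold. Corollary 5 shows that this exponent is optimal for $\log N\ll k\ll\sqrt N\log N$. For $k\gg\sqrt N\log^2N$, Algorithm 1 succeeds on a sample that, with high probability, contains no single-item purchase.

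**Corollary 6.** *There are constants $C,c>0$, depending on $\beta$, such that the following holds for almost all menus. No other multiset of elements of $[B]$ has the same first $\lceil C\sqrt N\log N\rceil$ power sums, but some other multiset has the same first $\lfloor c\sqrt N\rfloor$ power sums.*

### 3.2 Need for conditions

Theorem 4(b) with $k=N$ shows that the grid cannot be dropped from Theorem 2. Some knowledge of the noise is also necessary, since unrestricted noise could imitate the purchases of an additional product. We exclude $\theta=1/2$ because its odd cumulants of order at least three vanish.

In Theorem 2, the randomness of the menu is used only in Lemma 9. Extending the uniqueness in Corollary 6 to every menu would give a nearly quadratic lower bound on the size of Prouhet–Tarry–Escott solutions of polynomial height. We know of no such bound.

### 3.3 Proof of Theorem 2

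We prove one lemma for each of the first three steps.

**Lemma 7.** *Fix any menu, and assume Condition 1. If $\log M\ge C'J\log N$ for a large $C'=C'(\alpha,\beta)$, then with probability at least $1-1/N$ we have $\hat S_j=S_j$ for all $3\le j\le J$.*

*Proof.* We first show that
$$|\gamma_j|\ge N^{-\alpha j}.\tag{4}$$
This is immediate for Poisson baskets. For binary baskets, put $\omega=\theta/(1-\theta)$. Differentiating the cumulant generating function gives, for $j\ge2$,
$$\gamma_j=\frac{\omega P_j(\omega)}{(1+\omega)^j},\qquad P_2=1,\qquad P_{j+1}=(1+\omega)(P_j+\omega P_j')-j\omega P_j .$$
By induction, $P_j$ is an integer polynomial of degree $j-2$ with constant coefficient $1$ and leading coefficient $\pm1$. Its only possible rational roots are $\pm1$. Since $\omega\in(0,1)$ is rational, $\gamma_j\ne0$. Also, $\gamma_j$ is an integer polynomial in $\theta$ of degree at most $j$, because $\gamma_1=\theta$ and $\gamma_{j+1}=\theta(1-\theta)\,d\gamma_j/d\theta$. This proves (4).

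Let $U=10N^{\alpha+1}B$ and $X=y_1/U$. In both models the mean basket size is at most $N^{\alpha+1}$, so
$$\mathbb Ee^{2|X|}\le\exp\big(N^{\alpha+1}(e^{2B/U}-1)\big)\,2^{2N^\alpha/U}\le e^{0.4}\,2^{0.2}<2 .$$
Work in $\mathbb R[t]/(t^{J+1})$ with the $\ell_1$ norm of the coefficients, which is submultiplicative. Let $a=\sum_{j=1}^J\mathbb E[X^j]t^j/j!$, and let $\hat a$ be its empirical version. Then $\|a\|\le\mathbb Ee^{|X|}-1\le\sqrt2-1$.

Each $X^j/j!$ has variance at most $\mathbb Ee^{2|X|}\le2$. By Markov's inequality, with probability at least $1-1/N$,
$$\|\hat a-a\|\le NJ\sqrt{2/M}.$$
On this event both $a$ and $\hat a$ have norm at most $1/2$. The power series of the logarithm then gives $\|\log(1+\hat a)-\log(1+a)\|\le2\|\hat a-a\|$.

The coefficient of $t^j$ in $\log(1+a)$ is $\kappa_j/(j!\,U^j)$. Hence, by (4),
$$\frac{|\hat\kappa_j-\kappa_j|}{|\gamma_j|}\le\frac{3NJ\,(JUN^\alpha)^J}{\sqrt M}<\frac12 .$$
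By (2), rounding returns $S_j$. ∎

**Lemma 8.** *Let $W$ be a nonnegative integer vector on $[B]$ of total mass less than $Q^m$. For every $\ell\in\mathcal L$, its histogram entry $H_\ell(a)$ is the remainder of $\sum_xW(x)F_{\ell,a}(x)$ modulo $\ell^m$.*

*Proof.* Put $u=1-(x-a)^{\ell-1}$. If $x\equiv a\pmod\ell$, then $\ell$ divides $1-u^m$, so $F_{\ell,a}(x)\equiv1\pmod{\ell^m}$. Otherwise Fermat's theorem gives $\ell\mid u$. Then $\ell^m\mid u^m$, so $F_{\ell,a}(x)\equiv0\pmod{\ell^m}$. The sum is therefore congruent to $H_\ell(a)$, which lies in $[0,\ell^m)$. ∎

**Lemma 9.** *For almost all menus, the prices are distinct and the following holds. Let $W,W'\in\mathbb R^B_{\ge0}$, with $W$ supported on $\{p_1,\dots,p_N\}$. If $W$ and $W'$ have the same histogram modulo every $\ell\in\mathcal L$, then $W'=W$.*

The proof uses two known results.

*The large sieve* [14]. If the points $\xi_s$ are $\Delta$-separated modulo $1$, then for all complex $c_s$,
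$$\sum_{z=1}^n\Big|\sum_sc_se^{2\pi\mathrm i\xi_sz}\Big|^2\le(n+\Delta^{-1})\sum_s|c_s|^2 .$$

*Random submatrices* ([18]; see [6, Section 3.2]). There is an absolute constant $c_*>0$ with the following property. Let $\Psi$ have $n$ unit columns whose pairwise inner products are at most $\mu$ in absolute value. Suppose that $\mu\le c_*/\log n$ and $N\|\Psi\|^2/n\le c_*/\log n$, where $\|\cdot\|$ is the operator norm. Then a uniformly random set $Z$ of $N$ columns satisfies $\|\Psi_Z^T\Psi_Z-I\|\le1/2$ with probability $1-O(1/n)$.

*Proof of Lemma 9.* We construct a linear combination of residue-class indicators that equals $1$ on the menu and is strictly smaller elsewhere.

*Folding.* Write $B=2n+1$ and $x_i=p_i-n-1$. The $x_i$ are independent and uniform on $\{-n,\dots,n\}$. With probability $1-O(N^2/B)$, their absolute values are distinct and nonzero. Conditionally on this event, $Z=\{|x_i|\}$ is a uniform $N$-subset of $[n]$. The signs $s_i=\operatorname{sign}(x_i)$ are then independent, uniform, and independent of the absolute values.

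For an integer $x$, define a vector $\phi_x$ by
$$\phi_x(\ell,a)=\mathbf 1[x\equiv a\ (\mathrm{mod}\ \ell)]-\mathbf 1[x\equiv-a\ (\mathrm{mod}\ \ell)],\qquad \ell\in\mathcal L,\quad1\le a\le\tfrac{\ell-1}2 .$$
Then $\phi_{-x}=-\phi_x$ and $\phi_0=0$.

A nonzero integer of absolute value at most $n^2$ has at most $4\beta$ prime factors in $\mathcal L$. The block of $\phi_z$ indexed by $\ell$ is a signed unit vector unless $\ell\mid z$. It contributes to $\langle\phi_x,\phi_z\rangle$ only if $\ell\mid x^2-z^2$. Thus, for distinct $x,z\in[n]$,
$$d-4\beta\le\|\phi_z\|^2\le d,\qquad|\langle\phi_x,\phi_z\rangle|\le4\beta .$$
Let $\Phi$ have columns $\phi_1,\dots,\phi_n$, and let $\Psi$ have the normalized columns $\psi_z$. Put $\psi_0=0$. By (3), we may take $\mu=O(N^{-1/2})$.

*Conditioning.* For any vector $g$, we have $\langle g,\phi_z\rangle=\sum_\ell g_\ell(z)$, where $g_\ell$ is the odd $\ell$-periodic extension of the block $g(\ell,\cdot)$. Since $g_\ell$ is odd, its frequencies are among the fractions $a/\ell$ with $0<a<\ell$. By Parseval's identity, the squared moduli of its Fourier coefficients sum to $2\|g(\ell,\cdot)\|^2/\ell$.

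These fractions are $1/(4Q^2)$-separated, and $4Q^2\le n$. The large sieve gives $\|\Phi\|^2\le4n/Q$. By (3),
$$\frac{N\|\Psi\|^2}{n}\le\frac{8N}{dQ}\le\frac{16}{C_0^2\log N}.\tag{5}$$
For large $C_0$, the random submatrix theorem applies. With probability $1-o(1)$, therefore,
$$\Phi_Z^T\Phi_Z\succeq\frac d4I.\tag{6}$$

For $z\in[n]$, let $Y_z=\sum_{i:\,|x_i|\ne z}\langle\psi_{|x_i|},\psi_z\rangle^2$. Before conditioning, this is a sum of $N$ independent terms in $[0,\mu^2]$, with total mean at most $N\|\Psi\|^2/n$. We have $N\mu^4=O(1/N)$. By (5), Hoeffding's inequality and a union bound, with probability $1-ne^{-\Omega(N/\log^2N)}$,
$$\max_{z\in[n]}Y_z\le\frac{17}{C_0^2\log N}.\tag{7}$$

*The certificate.* Fix distinct nonzero absolute values satisfying (6) and (7). Order the columns of $\Phi_Z$ as $\phi_{|x_1|},\dots,\phi_{|x_N|}$, and set
$$h(x)=\big\langle s,\ (\Phi_Z^T\Phi_Z)^{-1}\Phi_Z^T\phi_x\big\rangle .$$
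This function is odd, with $h(x_i)=1$, $h(-x_i)=-1$ and $h(0)=0$.

For $z\in[n]\setminus Z$, the vector paired with $s$ does not depend on the signs. Its squared norm is at most $(4/d)^2d^2Y_z\le272/(C_0^2\log N)$. Hoeffding's inequality over the signs gives
$$\mathbb P(|h(z)|\ge1)\le2N^{-C_0^2/544}.$$
For large $C_0$, a union bound shows that with probability $1-o(1)$, we have $h<1$ at every point of $\{-n,\dots,n\}$ other than the $x_i$.

*Uniqueness.* Fix a menu with all these properties. The function $x\mapsto1-h(x-n-1)$ is a linear combination of residue-class indicators for primes in $\mathcal L$. Equal histograms therefore imply
$$\sum_xW'(x)\big(1-h(x-n-1)\big)=\sum_xW(x)\big(1-h(x-n-1)\big)=0 .$$
Every term on the left is nonnegative, so $W'$ is supported on the menu. Equal histograms also give $\sum_i(W'-W)(p_i)\,s_i\phi_{|x_i|}=0$. By (6), $W'=W$. ∎

To prove Theorem 2, fix a menu as in Lemma 9. By Lemma 7, all the $\hat S_j$ are correct with probability at least $1-1/N$. The vector $W$ of Section 2.1 has mass at most $N^{\alpha+1}B^3<Q^m$, and $\deg F_{\ell,a}\le J-3$. By Lemma 8, Step 2 computes its histograms exactly. By Lemma 9, $W$ is the only feasible point in Step 3. Since $J\log N=O(\sqrt N\log^2N)$, the theorem follows. ∎

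*Proof of Corollary 6.* Take $\alpha=1$ and all $w_i=1$. Another multiset with the same first $J$ power sums defines a vector $W'$ with the same mass $S_3$. Lemma 8 shows that its histograms equal those of $W$, and Lemma 9 gives $W'=W$.

Conversely, the first $j$ power sums of a menu take at most $N^jB^{j^2}$ joint values. Hence at most $N!\,N^jB^{j^2}$ menus are determined as multisets by these sums. For $j=\lfloor c\sqrt N\rfloor$ and small $c$, this is $o(B^N)$. ∎

### 3.4 Proof of Theorem 3

We show that a short summary of the menu determines the law of a total to very high accuracy. The summary is too short to identify many prices. Put
$$L=\log(MN^2B).$$
The hypotheses give $\log N\le L\le2c\sqrt N\log N\le N$. Let $\chi_p$ be the characteristic function of a noiseless total under menu $p$.

**Lemma 10.** *Let $L\le N$. Let $\chi,\chi'$ be the characteristic functions of two noiseless totals in our models, each with mean basket size at most $N$.*

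*(i) If $|\chi-\chi'|\le2e^{-L}$ on $[-\pi,\pi]$, the two laws are within total variation distance $5NBe^{-L}$.*

*(ii) If $|\chi-\chi'|\le e^{-L}$ for $|t|\le2\sqrt L/B$, the same bound holds after adding Gaussian noise of standard deviation at least $B$.*

*Proof.* The number $K$ of items satisfies $\mathbb Ee^K\le e^{(e-1)N}$. So a total exceeds $3NB$ with probability at most $e^{-N}$. In (i), Fourier inversion bounds the difference of the two probabilities at each integer by $2e^{-L}$. Summing over $[0,3NB]$ and adding the tails proves the claim.

In (ii), it suffices to treat centered noise of standard deviation $B$. For every real $t$,
$$|\chi(t)-\chi'(t)|\,e^{-B^2t^2/2}\le2e^{-L}e^{-B^2t^2/4}.$$
The two densities thus differ by at most $2e^{-L}/B$ everywhere. Each has mass at most $2e^{-L}$ outside $[-NB,4NB]$. Integration proves the claim. ∎

*High frequencies.* Call a menu *regular* if
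$$\sup_t\Big|\sum_i\cos(tp_i)-\frac NB\sum_{x=1}^B\cos(tx)\Big|\le C_1\sqrt{N\log N}.$$
For large $C_1=C_1(\beta)$, almost all menus are regular. To see this, apply Hoeffding's inequality on a grid of spacing $1/(NB)$ in $[0,\pi]$, and note that the difference is $2NB$-Lipschitz in $t$.

Summing a geometric series gives $|B^{-1}\sum_xe^{\mathrm itx}|\le\pi/(B|t|)$ for $0<|t|\le\pi$. For a regular menu, it follows that
$$\sum_i(1-\cos tp_i)\ge\big(1-\tfrac\varepsilon2-o(1)\big)N\qquad\text{for }\frac{2\pi}{\varepsilon B}\le|t|\le\pi.\tag{8}$$

Also, $B^{-1}\sum_x(1-\cos tx)=\Omega(\min\{1,B^2t^2\})$ on $[-\pi,\pi]$. For $|t|\ge2\pi/B$ this follows from the geometric series bound. For smaller $|t|$, apply $1-\cos u\ge2u^2/\pi^2$ to the terms with $x\le B/2$. A regular menu therefore satisfies
$$\sum_i(1-\cos tp_i)=\Omega(N^{3/5})\qquad\text{for }\frac{N^{-1/5}}B\le|t|\le\pi.\tag{9}$$

Choose a function $f$ and numbers $T,R$ as follows.

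| Case | $f(u)$ | $T$ | $R$ |
|---|---|---|---|
| (a) | $(k/N)(e^{\mathrm iu}-1)$ | $2\pi/\varepsilon$ | $L$ |
| (b) | $(k/N)(e^{\mathrm iu}-1)$ | $2\sqrt L$ | $L$ |
| (c) | $\log(1+\theta(e^{\mathrm iu}-1))$ | $N^{-1/5}$ | $1/4$ |

In cases (a) and (c), every regular menu satisfies
$$|\chi_p(t)|\le e^{-L}\qquad\text{for }T/B\le|t|\le\pi.\tag{10}$$
In (a), this follows from (8), since $|\chi_p(t)|=\exp(-\frac kN\sum_i(1-\cos tp_i))$ and $L\le(1-\varepsilon)k$. In (c), it follows from (9), since $|\chi_p(t)|\le\exp(-\theta(1-\theta)\sum_i(1-\cos tp_i))$.

*Low frequencies.* In all three cases,
$$\chi_p(t)=\exp\Big(\sum_if(tp_i)\Big)\qquad\text{for }|t|\le T/B.$$
Moreover, $f$ is analytic near the complex disc $|u|\le R$, it satisfies $f(0)=0$ and $N|f|\le e^{3L}$ there, and $R/T\ge L^{1/3}\ge2$. Cauchy's estimate bounds its $j$th Taylor coefficient by $e^{3L}/(NR^j)$.

Define the normalized moments $b_j(p)=N^{-1}\sum_i(p_i/B)^j\in[0,1]$, and let $D=\lceil5L/\log(R/T)\rceil$. Partition the menus into cells according to the integers $\lfloor e^{5L}b_j(p)\rfloor$ for $1\le j\le D$. The logarithm of the number of cells is at most
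$$(5L+1)D\le\frac{100L^2}{\log L}\le800c^2N\log N.\tag{11}$$

If $p,p'$ lie in one cell and $|t|\le T/B$, then
$$\Big|\sum_if(tp_i)-\sum_if(tp_i')\Big|\le e^{3L}\sum_{j\ge1}(T/R)^j|b_j(p)-b_j(p')|\le e^{3L}\big(e^{-5L}+(T/R)^D\big)\le e^{-L}.$$
Both sums on the left have nonpositive real part, and the exponential is $1$-Lipschitz on that half-plane. Hence $|\chi_p(t)-\chi_{p'}(t)|\le e^{-L}$ for $|t|\le T/B$.

Apply Lemma 10(i) with (10) in cases (a) and (c), and Lemma 10(ii) in case (b). For regular menus in one cell, the laws of the entire sample are then within total variation distance $5MNBe^{-L}=5/N$.

*Counting.* Choose a regular representative of each cell that has one. When $p$ is regular, replace its sample by a sample from its representative. This changes the success probability by at most $5/N$.

A sample from any fixed representative is independent of $p$, and so is the list computed from it. Such a list contains at least $\varepsilon N$ of the $p_i$ with probability at most
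$$2^N(N/B)^{\varepsilon N}=\exp\big(-(\varepsilon(\beta-1)-o(1))N\log N\big).$$
Summing over cells and using (11), the original success probability is at most
$$\mathbb P(p\text{ is not regular})+\frac5N+\exp\big((800c^2-\varepsilon(\beta-1)+o(1))N\log N\big).$$
This tends to zero when $800c^2<\varepsilon(\beta-1)$. ∎

### 3.5 Proof of Theorem 4

*Part (a).* Work in $\mathbb R[z]/(z^{B+1})$. The probability generating function of a total is
$$G=\sum_xG_xz^x=\exp(\Lambda-k),\qquad\Lambda=\sum_x\nu(x)z^x .$$
Let $\hat G$ be its empirical version. Following [5], take $\hat\nu(x)$ to be the coefficient of $z^x$ in $\log\hat G$.

Put $r=e^{-\sqrt k/B}$, and use the submultiplicative norm $\|\sum_xa_xz^x\|=\sum_x|a_x|r^x$. The variable $\xi=(k/N)\sum_ir^{p_i}$ is a sum of independent terms in $[0,1]$, with $\mathbb E\xi\le\sqrt k$. Thus $\mathbb Ee^\xi\le e^{(e-1)\sqrt k}$. By Markov's inequality, $\xi\le2\sqrt k+\log N$ for all but a $1/N$ fraction of menus.

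Fix such a menu, and put $V=4\sqrt k+2\log N$. For every $\lambda\in\mathcal R_k$,
$$\|\Lambda\|\le V,\qquad\|G\|\le e^{V-k},\qquad\|G^{-1}\|\le e^{V+k}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat G-G\|\le\sum_{x=0}^Br^x\sqrt{G_x/M}\le\sqrt{(B+1)\|G\|/M}.$$
With probability at least $1-1/N$, the relative error $u=G^{-1}(\hat G-G)$ therefore satisfies
$$\|u\|\le N\sqrt{(B+1)/M}\;e^{k/2+3V/2}\le\frac{e^{-\sqrt k}}{6N}.$$
The last inequality is the hypothesis on $M$, for large $C$.

On this event $\hat G=G(1+u)$ has positive constant term, and $\log\hat G=\Lambda-k+\log(1+u)$. Each coefficient has error at most $2\|u\|r^{-B}\le1/(3N)$. Since $k\ge1$, the estimate is accurate.

*Part (b).* Fix a regular menu with distinct prices, and let $D=\lceil N/\sqrt{\log N}\rceil$. The $D$ equations
$$\sum_iv_ip_i^j=0,\qquad0\le j<D,$$
have a nonzero real solution supported on $D+1$ coordinates. Scale it so that $\|v\|_\infty=1$ and some coordinate equals $-1$.

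Both $\lambda_i=k/N$ and $\lambda_i'=(1+v_i)k/N$ define members of $\mathcal R_k$. One product sells at rate $k/N$ under $\lambda$ and is never sold under $\lambda'$. No estimate is accurate for both.

Let $\chi,\chi'$ be the corresponding characteristic functions. Put $T=2\pi/\varepsilon$ and $L=\log(MN^2B)\le(1-\varepsilon)k$. For $|t|\le T/B$, Taylor's theorem gives
$$|\chi(t)-\chi'(t)|\le\Big|\sum_iv_ie^{\mathrm itp_i}\Big|\le\frac{(D+1)T^D}{D!}\le e^{-N}\le e^{-L}.$$
For $T/B\le|t|\le\pi$, inequality (8) and the bound $\|v\|_1=o(N)$ show that $|\chi(t)|$ and $|\chi'(t)|$ are both at most $e^{-(1-\varepsilon)k}\le e^{-L}$.

By Lemma 10(i), the two samples are within total variation distance $5/N$. Every estimator therefore fails with probability at least $1/2-5/(2N)$ under one of them. ∎

## 4 CONCLUSION

For random whole-cent prices and independent purchases at equal rates, basket size protects a menu only up to a point. The number of totals needed grows like $e^k$ until $k$ reaches about $\sqrt N$, and then levels off at $\exp(\tilde\Theta(\sqrt N))$. Gaussian noise as large as the highest possible price brings small baskets to the same level. Polynomially larger Gaussian noise does not go beyond it, as long as the rates lie on a polynomial grid.

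These sample sizes are enormous for large menus, so the results describe the limits of inference rather than a practical attack. A factor $\log N$ remains between our two bounds on the exponent. Worst-case menus and correlated purchases also remain open.
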